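# Minimal Deposits: How Much Collateral Does Cooperation Need in Finitely Repeated Games?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Refundable deposits can sustain cooperation in a finitely repeated game, and for a given play their design is a linear program. We ask how small the total deposit can be if patient players need only cooperate in all but a fixed number of final periods. Those periods can amplify a small deposit into a large incentive. We consider finite stage-games with a pure Nash equilibrium and a pure profile that every player strictly prefers to it. In pure strategies we characterise the least stake through a counter system that runs backwards in time. Deciding whether the least stake is at most a given sum is PSPACE-complete for pure equilibria with Nash threats, Ackermann-complete for all pure subgame perfect equilibria, and undecidable when mixed actions are allowed. For the prisoner's dilemma and the public goods game we obtain the pure-strategy least stake in closed form.

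**Keywords:** Game theory; Repeated games; Deposits; Subgame perfect equilibrium; Computational complexity

## 1 Introduction

Players cooperate in a repeated game for as long as they have something to lose. If the horizon is known and the stage-game has a single equilibrium, nothing is left to lose in the last period, and cooperation unravels. Salizzoni et al. (2026) repair this with voluntary deposits, which an intermediary holds and refunds at the end according to a fixed rule. They prove a Nash-threat folk theorem, and show that the deposits supporting a given play are described by linear inequalities. In particular, cooperation up to the last period requires every player to deposit at least their one-shot gain from defecting.

The players must raise this sum, and the intermediary must be trusted with it. In a long relationship, however, it matters little what is played in the last few periods. We therefore ask: *how small can the total deposit be if the closing periods may be chosen freely?*

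It can be much smaller. In the prisoner's dilemma with payoffs 5, 3, 1 and 0, cooperation to the end takes a deposit of 2 from each player. Yet a deposit of 1 from a single player sustains cooperation between patient players in all but two periods. The depositor accepts being exploited in the last period in order to recover the deposit. The opponent accepts being exploited one period earlier in order to enjoy that last period. Together these two periods are worth enough to both players to discipline everything before them.

Amplification of this kind has a long history. Benoit and Krishna (1985) start it from multiple stage-game equilibria, and Smith (1995) shows how it spreads from player to player. Chou and Geanakoplos (1988) start it from a little commitment in smooth games, and Conlon (1996) and Martin and Schlag (2020) from approximate optimisation. Terminal payoffs appear in Kandori (1992). Babaioff et al. (2020) minimise collateral in a one-shot investment game. To our knowledge, the least deposit that starts the amplification in a finite stage-game has not been studied.

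We first characterise this least stake for pure equilibria. Read backwards from the last period, continuation payoffs behave like counters. The deposits initialise them, and an action profile can be played when the counters cover the temptations to deviate from it. Playing the profile then adds its payoffs to the counters. This is a vector addition system, or Petri net.

Our main result shows that the difficulty of finding the least stake depends sharply on the equilibria allowed. For pure equilibria with Nash threats the problem is PSPACE-complete. With arbitrary pure punishments it is Ackermann-complete, so the least stake is computable, but not in primitive recursive time. With mixed actions, which the model of Salizzoni et al. (2026) permits, no algorithm decides whether the least stake is at most one, even for games of one fixed size.

The proofs use known bounds for vector addition systems, stated in Section 3, and adapt several devices from that literature. These are the coding of states by counters (Hopcroft and Pansiot, 1979), the reduction of reachability to a single zero test (Hack, 1976), and the treatment of large counters as infinite (Rackoff, 1978). Counter machines were encoded in equilibria of stochastic games by Ummels and Wojtczak (2011). Our stage-game has no state, so the whole machine must be stored in continuation payoffs, which mixing averages. To make averaging harmless we place the codes on a parabola, an idea used for polyhedral invariants by Monniaux (2019).

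Section 2 defines and characterises the least stake. Section 3 states the main result and proves the lower bounds, and Section 4 gives the algorithms. Section 5 solves two examples, and Section 6 concludes.

## 2 Environment and mechanism

### 2.1 The stage-game

Let $G=(N,(A^i),(r^i))$ be a finite game with $n$ players, each having at least two actions, and let $A=\prod_iA^i$. A *dilemma* is such a game together with a pure Nash equilibrium $e$, normalised so that $r(e)=0$, and a pure profile $a^*$ with $r^i(a^*)>0$ for every $i$. The *temptation* of player $i$ at $a\in A$ is
$$g^i(a):=\max_{b\in A^i}r^i(b,a^{-i})-r^i(a)\ge0 .$$
Let $C\ge1$ be an integer bounding every $|r^i(a)|$ and $g^i(a)$. Vector inequalities are coordinatewise, $\mathbf 1$ is the vector of ones, and $|c|:=\sum_ic^i$.

### 2.2 The augmented game and the least stake

We use the game $G^T_\delta(d,w)$ of Salizzoni et al. (2026). In each period $t\le T$ the players choose actions, possibly at random, and observe the realised profile $a_t$. Each player $i$ then makes a public, pure decision $p^i_t\in\{0,1\}$ whether to pay a preassigned deposit $d^i_t\ge0$. After the terminal history $h$, player $i$ receives a refund $w^i(h)\in[0,\sum_tp^i_td^i_t]$. Payoffs are
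$$\sum_{t=1}^T\delta^{t-1}\big(r^i(a_t)-p^i_td^i_t\big)+\delta^{T-1}w^i(h).$$
Equilibrium means subgame perfect equilibrium, with subgames beginning at both action and deposit stages. The scheme $(d,w)$ *respects the stake* $c\in\mathbb R^N_{\ge0}$ if $\sum_td^i_t\le c^i$ for every $i$.

The *continuation vector* after an action stage is the expected payoff vector from the ensuing deposit stage onwards, valued in the current period. We consider three classes of equilibria:

- mix: all equilibria;
- pure: equilibria in pure strategies;
- NT: pure equilibria whose continuation vectors are all non-negative.

In the last class no punishment is worse than playing $e$ to the end without a refund. We call its members *Nash-threat equilibria*. They include the equilibria of Salizzoni et al. (2026) when the threat is $e$.

A stake $c$ *restores cooperation* in a class if there are $K\in\mathbb N$ and $\underline\delta<1$ with the following property. For every $\delta\in(\underline\delta,1)$ and all sufficiently large $T$, some scheme respecting $c$ has an equilibrium in the class that plays $a^*$ in periods $1,\dots,T-K$. The *least stake* is the infimum of $|c|$ over such $c$. The three classes give
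$$\kappa^{\rm mix}\le\kappa^{\rm pure}\le\kappa^{\rm NT}.$$

### 2.3 Endgames

An *endgame* of length $k$ with stake $c$ consists of a terminal payoff $\varphi:A^k\to[0,c]$ and an equilibrium of the undiscounted $k$-fold repetition of $G$ with that terminal payoff. It *opens with* $a^*$ if $a^*$ is played with certainty in its first period. The next lemma shows that one such period suffices to sustain any mutually beneficial cycle.

**Lemma 1.** *Suppose an endgame with stake $c$ opens with $a^*$. Let $\varepsilon>0$, and let $(a_t)$ be a periodic sequence in $A$ with positive average payoff for every player. There are $K$ and $\underline\delta<1$ such that, for all $\delta\in(\underline\delta,1)$ and $T>K$, some scheme respecting $c+\varepsilon\mathbf 1$ has an equilibrium that begins with $a_1,\dots,a_{T-K}$.*

*If the endgame is pure, so is the equilibrium, and on its path the deposits are refunded in full. If, in addition, the endgame has non-negative continuation vectors, the equilibrium is a Nash-threat equilibrium.*

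*Proof.* Prefix a period in which $a^*$ is prescribed. After $a^*$, play the given endgame. After $a\ne a^*$, play $e$ once, ignore the outcome, and then continue as the given endgame does after $a$. The continuation vector after $a^*$ rises by $r(a^*)$, and the others are unchanged. We thus obtain a longer endgame that opens with $a^*$, and purity and non-negativity are preserved. Let $P$ be the period of $(a_t)$. Repeating the step gives an endgame, of length $K$ say, whose payoff $u$ satisfies $u^i>c^i+\varepsilon+(P+1)C$ for all $i$.

Replace its terminal payoff by
$$\varphi_\delta(b_1,\dots,b_K):=\delta^{1-K}\Big(\varphi(b_1,\dots,b_K)+\tfrac\varepsilon2\mathbf 1+\sum_{t=1}^K(1-\delta^{t-1})r(b_t)\Big).$$
Discounted payoffs under $\varphi_\delta$ equal undiscounted payoffs under $\varphi$ plus $\varepsilon/2$, so the strategies remain an equilibrium. As $\delta\to1$, $\varphi_\delta\to\varphi+\frac\varepsilon2\mathbf 1$. For large $\delta$, therefore, $\varphi_\delta$ lies in $[0,c+\varepsilon\mathbf 1]$ and non-negative continuation vectors stay non-negative. In the pure case, raise the terminal payoff on the path to $c+\varepsilon\mathbf 1$, which only strengthens the incentives to conform.

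Ask for a single deposit $c+\varepsilon\mathbf 1$ at date $T-K$, and ignore all decisions on zero deposits. The players follow $(a_t)$ up to that date, pay, and play the endgame with refunds $\varphi_\delta$. After any deviation before the endgame, they play $e$ and pay nothing further, and whatever was paid is returned. This is an equilibrium of the subgame, and it leaves the deviator a continuation payoff of zero.

It remains to show that the continuation vectors on the path satisfy $X_t\ge C\mathbf 1$ for $t\le T-K$. For large $\delta$ we have $X_{T-K}\ge(P+1)C\mathbf 1$. If $X_t\ge(P+1)C\mathbf 1$, then
$$X_{t-j}\ge\sum_{s=1}^j\delta^sr(a_{t-j+s})+\delta^j(P+1)C\mathbf 1 .$$
At $\delta=1$ each coordinate of the right-hand side is at least $2C$ for $j<P$, and exceeds $(P+1)C$ for $j=P$. There are finitely many such expressions, so for large $\delta$ the claim follows by induction. ∎

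### 2.4 Which stakes restore cooperation?

Let $W_k$ be the set of payoffs of pure endgames of length $k$ with stake $c$, and let $m^i_k:=\min_{x\in W_k}x^i$. The terminal payoff can be chosen separately after each first-period profile, and a deviation by $i$ is best deterred by a continuation worth $m^i_k$. Hence a pure endgame of length $k+1$ can open with $a$ and continue with $x\in W_k$ exactly when $x\ge m_k+g(a)$. We then call $a$ *available* at $x$. This gives the usual recursion on compact sets (Benoit and Krishna, 1985; Abreu et al., 1990):
$$W_0=[0,c],\qquad W_{k+1}=\{x+r(a):x\in W_k,\ a\in A,\ x\ge m_k+g(a)\}.\tag{1}$$
Since $g(e)=r(e)=0$, the sets $W_k$ increase and the vectors $m_k$ decrease. Call $c$ *sufficient* if $a^*$ is available at some point of some $W_k$.

We shall also hold the punishments fixed. For a *floor* $\mu\in[-\infty,0]^N$, a *$\mu$-run* of length $\ell$ is a sequence with $x_0\in[0,c]$ and
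$$x_{j-1}\ge\mu+g(b_j),\qquad x_j=x_{j-1}+r(b_j)\qquad(j=1,\dots,\ell)$$
for some profiles $b_j$. It *succeeds* if $x_\ell\ge\mu+g(a^*)$, and it *undercuts* player $i$ if $x^i_\ell<\mu^i$.

**Proposition 2.** *In every dilemma the following hold.*

*(i) $\kappa^{\rm NT}$ is the infimum of $|c|$ over stakes that admit a successful $0$-run. If $c$ admits none, then for all $\delta$ and $T$, no Nash-threat equilibrium of a scheme respecting $c$ plays $a^*$ on its path.*

*(ii) $\kappa^{\rm pure}$ is the infimum of $|c|$ over sufficient stakes. If $c$ restores cooperation in pure strategies with $K$ closing periods, then $a^*$ is available at a point of $W_K$.*

*Proof.* (i) Given a successful $0$-run, prescribe $a^*,b_\ell,\dots,b_1$ with terminal payoff $x_0$. After any deviation prescribe $e$ with terminal payoff zero. This is a pure endgame with non-negative continuation vectors, so Lemma 1 applies.

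Conversely, let $(a_t)$ be the path of a Nash-threat equilibrium, with continuation vectors $X_t$. Then $X_t\ge g(a_t)$ and $X_T\le c$. Moreover $0\le X_{t-1}\le\delta(r(a_t)+X_t)$, so $X_{t-1}\le r(a_t)+X_t$. Hence $c+\sum_{s>t}r(a_s)\ge g(a_t)$ for all $t$. If $a_t=a^*$, the profiles $a_T,\dots,a_{t+1}$ give a successful $0$-run from $c$.

(ii) If $c$ is sufficient, Lemma 1 applies. Conversely, suppose $c$ restores cooperation with $K$ closing periods. Take equilibria along a sequence $\delta\to1$, and consider the subgame on the path with $K+1$ periods left. Hold the deposit rules fixed, so that the remaining actions determine all remaining payments and refunds.

If player $i$ has already paid $Q^i$, the present value of the refund less the remaining payments lies in $[Q^i-c^i,Q^i]$. After adding a constant, this is a terminal payoff in $[0,c]$. Given that terminal payoff, the action rules form a pure equilibrium of the discounted $(K+1)$-period game, opening with $a^*$. Along a subsequence the action rules are constant and the terminal payoffs converge. The limit is a pure endgame of length $K+1$ that opens with $a^*$. ∎

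Suppose now that payoffs are integers. Rounding down preserves successful $0$-runs. By induction it also preserves $W_k$, so $m_k$ is integral and the integer points of $W_{k+1}$ arise from those of $W_k$. Both criteria therefore depend only on $\lfloor c\rfloor$. Consequently $\kappa^{\rm NT}$ and $\kappa^{\rm pure}$ are integers, and only integer stakes and integer points need be considered. Both are at most $|g(a^*)|$, as the stake $c=g(a^*)$ shows.

## 3 Main result

Let $F_0(x)=x+1$, and let $F_{j+1}(x)$ be the result of applying $F_j$ to $x$ a total of $x+1$ times. The Ackermann class consists of the problems solvable in time $F_m(m)$, where $m$ is a primitive recursive function of the input size. Completeness refers to primitive recursive reductions, and a complete problem has no primitive recursive algorithm.

**Theorem 3.** *Let the input be a dilemma in normal form with rational payoffs, and a rational number $b$, all written in binary.*

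*(a) Deciding whether $\kappa^{\rm NT}\le b$ is PSPACE-complete, already for ten players.*

*(b) Deciding whether $\kappa^{\rm pure}\le b$ is Ackermann-complete. For each fixed number of players it is primitive recursive.*

*(c) Whether $\kappa^{\rm mix}\le b$ is undecidable, even for $b=1$ and certain fixed numbers of players and actions.*

A *vector addition system with states* (VASS) has $\nu$ counters, finitely many states, and finitely many transitions $(q,z,q')$ with $z\in\mathbb Z^\nu$. Such a transition leads from the configuration $q(v)$, $v\in\mathbb N^\nu$, to $q'(v+z)$, provided $v+z\ge0$. *Reachability* asks whether one given configuration leads to another. *Coverability* asks the same, but allows the final counters to exceed the target. Let $S\ge2$ bound the size of an instance written in unary. We use three facts.

**(F1)** Coverability is PSPACE-hard for two counters and binary input (Fearnley and Jurdziński, 2015; Blondin et al., 2015). It is decidable in nondeterministic space $2^{O(\nu)}\log S$ (Künnemann et al., 2023, Corollary 3.4).

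**(F2)** Reachability is Ackermann-hard (Czerwiński and Orlikowski, 2021; Leroux, 2021). There is an absolute constant $j_0$ such that a reachable target can be reached within $F_{\nu+j_0}(S)$ steps (Leroux and Schmitz, 2019, Section 5).

**(F3)** There is a fixed deterministic two-counter machine for which halting from given initial counter values is undecidable (Minsky, 1967). Each of its instructions either increments a counter, or branches on whether a counter is zero and decrements it if it is not.

This section proves the three lower bounds. The upper bounds are proved in Section 4.

### 3.1 Project games

All three reductions use games of the following form. There are at least three players, two of whom, $o$ and $o'$, are *auditors*. There is a finite set of *projects*, each with a payoff vector $z$ that is zero for the auditors. There is also a vector $\gamma\ge0$ that is zero for the auditors. An *item* is a project or the symbol $*$. Each player names an item or abstains, and an item is *adopted* if everyone names it.

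- An adopted project pays its vector $z$. If $*$ is adopted, everyone receives $1$.
- If $i$ is the only player who does not name $*$, then $i$ receives $1+\gamma^i$.
- An auditor who names an item that is not adopted also loses $2$.

All other payoffs are zero. At $e$ everyone abstains, and at $a^*$ everyone names $*$. Thus $g(a^*)=\gamma$, and the temptation at an adopted project is $\max\{-z^i,0\}$. Abstaining guarantees every player at least zero.

Suppose that payoffs are integers and $|c|\le1$. Then, in (1) as in $0$-runs,
$$\text{until } a^* \text{ is available, every available profile adopts a project or pays zero to all.}\tag{2}$$
Indeed, the auditors have floor zero. While their coordinates are at most $1$, neither can name an item that is not adopted, because abstaining would gain $2$. So either an item is adopted, or both auditors abstain and all payoffs vanish. Unless the item is $*$, their coordinates do not change.

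### 3.2 Nash threats

*Proof of hardness in Theorem 3(a).* Take a coverability instance with two counters. By adding a first and a last transition, we may ask whether the state $q_f$ can be reached from $q_0(0,0)$. Subdivide every transition, so that the states form a bipartite graph, and number the states $1,\dots,M$. Code $q$ by $\chi(q)=(q,M+1-q,0,0)$ on one side of the graph and by $\chi(q)=(0,0,q,M+1-q)$ on the other. No code dominates another, and adjacent states have codes with disjoint supports.

The ten players are a founder, four control players, two counter players, a player $f$ and the auditors. Let $\gamma^f=2$, and let $\gamma$ vanish elsewhere. There are three kinds of project.

- The *start* pays $-1$ to the founder and $2\chi(q_0)$ to the control players.
- A transition $(q,z,q')$ pays $2\chi(q')-2\chi(q)$ to the control players and $2z$ to the counter players.
- The *finish* pays $-2\chi(q_f)$ to the control players and $2$ to $f$.

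The normal form has polynomial size. Consider an integer stake with $|c|\le1$. Every item except the start tempts someone by at least $2$. By (2), a $0$-run therefore cannot move unless the founder holds the unit and spends it on the start. From then on its points are $(2\chi(q),2v)$ on the control and counter players, and a transition project is available exactly when that transition can be taken at $q(v)$. Player $f$ can acquire $2$ exactly when $q_f$ can be reached. By Proposition 2, this is equivalent to $\kappa^{\rm NT}\le1$. ∎

### 3.3 Pure punishments

A successful run only has to make some coordinates large. A harsh punishment has to make a coordinate small, and this provides a zero test.

*Proof of hardness in Theorem 3(b).* By adding states, we may take a reachability instance of the form "does $q_0(0)$ lead to $q_f(0)$?", where $q_0\ne q_f$, no transition enters $q_0$, and no transition is a loop. The players are the states, the counters, a player $s$ and the auditors. Let $\gamma^{q_0}=\gamma^s=1$, and let $\gamma$ vanish elsewhere.

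The project for $(q,z,q')$ pays $-1$ to $q$, $1$ to $q'$, $z$ to the counters, and $\sum_hz^h$ to $s$. One further project, the *sanction*, pays $-1$ to both $q_f$ and $s$. As the only exception to the rules, the sanction is adopted as soon as all players other than $s$ name it. It therefore does not tempt $s$. Everyone else can still guarantee zero, so $m^i_k=0$ for $i\ne s$, and (2) still holds.

Consider an integer stake with $|c|\le1$. No project pays $q_0$ a positive amount, so $c$ is insufficient unless $q_0$ holds the unit. Suppose $q_0$ does. As long as $m_k=0$, the integer points generated by (1) are of three kinds:

1. the zero vector;
2. for a configuration $q(v)$ reachable from $q_0(0)$, the vector with $1$ at $q$, $v$ at the counters and $|v|$ at $s$;
3. for a reachable $q_f(v)$, the result of the sanction, with $v$ at the counters and $|v|-1$ at $s$.

No project is available at points of the first or third kind, since every project needs a unit from some state. The only point with $x^{q_0}\ge1$ is $c$ itself, and $c^s=0$. Hence $a^*$ is unavailable while $m^s_k=0$, and is available at $c$ once $m^s_k\le-1$. The latter happens for some $k$ exactly when $q_f(0)$ is reachable. Thus $\kappa^{\rm pure}=1$ if it is reachable, and $\kappa^{\rm pure}=2$ otherwise. The normal form can be written down in exponential time. ∎

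In these games the first such $k$ exceeds the length of a shortest path to $q_f(0)$. By Proposition 2(ii) and (F2), the number of closing periods needed to restore cooperation in pure strategies with a total stake below $2$ has no primitive recursive bound in the size of the game.

### 3.4 Mixed actions

*Proof of Theorem 3(c).* Take the machine of (F3), and insert states so that no instruction leads back to its own state. Add a third counter, the *clock*, which starts at zero and increases at every step. Represent counter values $(n_1,n_2,n_3)$ by $y=(2^{-n_1},2^{-n_2},2^{-n_3})$, and write $(q_j,y_j)$, $j=0,1,\dots$, for the computation.

Each instruction has one or two *branches*. On each coordinate, a branch sends $\mathrm{in}(\xi)$ to $\mathrm{out}(\xi)$ for $\xi\in[0,1]$, as follows.

| | unchanged | increment | decrement | found zero |
|---|---|---|---|---|
| $(\mathrm{in},\mathrm{out})$ | $(\xi,\xi)$ | $(\xi,\xi/2)$ | $(\xi/2,\xi)$ | $(1,1)$ |

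The machine takes a branch out of its current state exactly when every coordinate of $y$ lies in the range of the corresponding input map. We also give every state an *exit*, with input map $\mathrm{in}(\xi_1,\xi_2,\xi_3)=(\xi_1,\xi_2,0)$.

**The game.** The players are a founder, a player $f$, the auditors, and six players $(q,h,1)$, $(q,h,2)$, $h=1,2,3$, for each state $q$. Let $\gamma^f=2$, and let $\gamma$ vanish elsewhere. For $u,u'\in[0,1]^3$, let $B_q(u,u')$ be the vector with entries
$$\tfrac12(u_h+u'_h)\ \text{ at }(q,h,1),\qquad 1-u_hu'_h\ \text{ at }(q,h,2),$$
and zeros elsewhere. Put $Z_j:=B_{q_j}(y_j,y_j)$, and let $Z_{-1}$ be the founder's unit vector.

As part of their actions, the auditors also choose vectors $\xi,\xi'\in\{0,1\}^3$, which are zero at $e$ and $a^*$. The projects are as follows.

- The start pays $Z_0-Z_{-1}$.
- A branch from $q$ to $q'$ pays $B_{q'}(\mathrm{out}\,\xi,\mathrm{out}\,\xi')-B_q(\mathrm{in}\,\xi,\mathrm{in}\,\xi')$.
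- The exit at $q$ pays $-B_q(\mathrm{in}\,\xi,\mathrm{in}\,\xi')$, and pays $2$ to $f$.

Conditional on adoption, $\xi$ and $\xi'$ are independent. The expected payoff of an adopted project is therefore the same expression evaluated at their conditional means in $[0,1]^3$. The machine's input affects only the payoffs of the start, so the numbers of players and actions are fixed. We show that $\kappa^{\rm mix}\le1$ if and only if the machine does not halt.

**Suppose it does not halt.** Let $c=Z_{-1}+\varepsilon\mathbf 1$. Given an endgame with payoff $x$ and a project with expected payoff $z$ such that $x+z\ge0$, we obtain an endgame with payoff $x+z$ as follows. Everyone names the project, and the auditors draw their vectors with the required means. Adoption is followed by the given endgame, and anything else by $e$ with terminal payoff zero. The auditors are indifferent between their vectors, and a player who blocks adoption gets at most zero.

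Starting from $c$, the start and the successive branches of the computation give endgames with payoff $Z_j+\varepsilon\mathbf 1$ for every $j$. Once $4^{-j}\le\varepsilon$, the two clock entries of this vector dominate $(0,1)$. The exit can then be used, which gives $f$ more than $2$. A period of $a^*$ can now be prefixed, with the same threat. By Lemma 1, $\kappa^{\rm mix}\le1+2n\varepsilon$ for every $\varepsilon>0$.

**Suppose it halts after $H$ steps.** We find $\varepsilon\in(0,1)$ such that, if $|c|\le1+\varepsilon$, then $*$ is never adopted in any equilibrium of any scheme respecting $c$, whatever $\delta$ and $T$ are.

Fix such an equilibrium. The *value* $V$ of an action stage is its expected stage payoff plus its expected continuation vector. Values and continuation vectors are non-negative, since a player can always abstain and pay nothing. A continuation vector is at most $c$ in the last period. In earlier periods it is at most the value of the next action stage. Call an action stage *active* if some auditor names an item with positive probability. At inactive stages all stage payoffs are zero.

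*Step 1: an active stage adopts one item with high probability.* Suppose the auditors' continuation payoffs at a stage are bounded by $\beta$ and $\beta'$, where $\beta+\beta'<2$. Suppose $o$, say, names the item $\tau$ with positive probability. Compared with abstaining, this costs twice the probability that another player fails to name $\tau$. That probability is therefore at most $\beta/2<1$. So $o'$ also names $\tau$ with positive probability, and the same reasoning applies to $o'$. Hence $\tau$ is adopted with probability
$$\pi\ge1-\tfrac12(\beta+\beta').\tag{3}$$
Let $\lambda^i$ be the positive part of player $i$'s expected loss given adoption, or $\gamma^i$ if $\tau=*$. Naming $\tau$ rather than abstaining costs a non-auditor $i$ with $\lambda^i>0$ at least $\pi\lambda^i$. Some continuation payoff of $i$ must then be at least $\pi\lambda^i$.

*Step 2: the founder holds almost the whole stake.* If no stage is active, there is nothing to prove. Otherwise take an active stage in the latest period that has one. Its continuation vectors are at most $c$. Writing $\beta_0=c^o+c^{o'}$, Step 1 gives
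$$1+\varepsilon\ge|c|\ge\beta_0+(1-\beta_0/2)\,|\lambda|,$$
which forces $|\lambda|<2$. For $*$ we have $|\lambda|=2$. For a branch or an exit we have $|\lambda|\ge3$, because $\frac12(u_h+u'_h)\ge u_hu'_h$. So the item is the start, and the founder's stake is at least $1-\beta_0/2$. The total stake $R\ge\beta_0$ of the other players then satisfies $R\le\varepsilon+R/2$. It follows that $c\le Z_{-1}+2\varepsilon\mathbf 1$.

*Step 3: an invariant set.* Put $\eta_{-1}=2\varepsilon$ and $\eta_{j+1}=M\sqrt{\eta_j}$. Below we assume that $\eta_H$ is sufficiently small in terms of $H$, and the constants in $O(\cdot)$ depend only on $H$. We choose $M\ge1$ to exceed these constants, and then choose $\varepsilon$ to make $\eta_H$ that small. The $\eta_j$ are increasing.

Let $\mathcal K$ be the set of vectors $x$ such that $x^o,x^{o'}\le2\varepsilon$ and
$$x\le\sum_{j=-1}^H\theta_j(Z_j+\eta_j\mathbf 1)\quad\text{for some probability vector }\theta .$$
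This set is convex and downward closed, and it contains $c$. We claim that if all continuation vectors of a stage lie in $\mathcal K$, then $*$ is not adopted there and $V\in\mathcal K$. Backward induction then completes the proof.

The claim is clear at an inactive stage. At an active stage, (3) shows that the auditors name only one item $\tau$, and that it is adopted with probability $\pi\ge1-2\varepsilon$. The continuation payoffs of $f$ are at most $\eta_H<2\pi$, so $\tau\ne*$ by Step 1. The auditors' stage payoffs are then non-positive, and $V^o,V^{o'}\le2\varepsilon$. Let $z$ be the expected payoff of $\tau$ given adoption. No entry of $z$ is below $-1$, so $\pi z\le z+2\varepsilon\mathbf 1$. Hence, for some probability vector $\theta$,
$$0\le V\le z+\sum_j\theta_j(Z_j+2\eta_j\mathbf 1).\tag{4}$$

If $\tau$ is the start, the founder's coordinate of (4) gives $1-\theta_{-1}\le2\eta_{-1}+2\eta_H(1-\theta_{-1})$. Thus $1-\theta_{-1}=O(\eta_{-1})$, and $V\le Z_0+O(\eta_{-1})\mathbf 1$. So $V\in\mathcal K$.

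Otherwise $\tau$ is a branch or an exit at some state $q$. Let $u,u'$ be its inputs at the conditional means of $\xi,\xi'$. Put $\bar u=\frac12(u+u')$ and $\Psi=3+\|\bar u\|^2$, where the norm is Euclidean. The functional
$$\psi(x):=\sum_{h=1}^3\big(2\bar u_h\,x^{(q,h,1)}+x^{(q,h,2)}\big)$$
has non-negative coefficients, and
$$\psi(\mathbf 1)\le9,\qquad\psi(z)=-\Psi-\tfrac14\|u-u'\|^2,\qquad\psi(Z_j)=\Psi-D_j .$$
Here $D_j=\|y_j-\bar u\|^2$ if $j\ge0$ and $q_j=q$, and $D_j=\Psi\ge3$ otherwise. Applying $\psi$ to (4) yields
$$\tfrac14\|u-u'\|^2+\sum_j\theta_jD_j\le18\sum_j\theta_j\eta_j.\tag{5}$$

Let $\sigma=4^{-H-1}$. The clock coordinates of distinct $y_j$ differ by at least $2^{-H}$, so at most one index $j$ has $D_j<\sigma$. Since we may assume $18\eta_H\le\sigma/2$, (5) shows that one such index exists. For this index $q_j=q$, and
$$\tfrac14\|u-u'\|^2+\theta_jD_j+\tfrac\sigma2(1-\theta_j)\le18\eta_j .$$
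Therefore $1-\theta_j=O(\eta_j)$, and both $u$ and $u'$ lie within $O(\sqrt{\eta_j})$ of $y_j$.

A coordinate of $y_j$ outside the range of its input map is at distance at least $2^{-H-1}$ from that range. As $\eta_j$ is small, no coordinate is outside. So $\tau$ is not an exit, and it is the branch that the machine takes at $(q_j,y_j)$. In particular $j<H$. Each output is a 2-Lipschitz function of the corresponding input, so $z=Z_{j+1}-Z_j+O(\sqrt{\eta_j})$. By (4),
$$V\le Z_{j+1}+O(\sqrt{\eta_j})\mathbf 1\le Z_{j+1}+\eta_{j+1}\mathbf 1 .$$
Thus $V\in\mathcal K$, which proves the claim. Hence $\kappa^{\rm mix}\ge1+\varepsilon$. ∎

Polynomial inequalities over the reals are decidable by Tarski's theorem. For games of this fixed size, therefore, no finite system of such inequalities with rational coefficients describes the condition $\kappa^{\rm mix}\le1$, even with auxiliary variables. This contrasts with the linear constraints that describe the deposits for a given play.

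## 4 Optimal stake design

We now complete the proof of Theorem 3. After scaling, payoffs are integers, and it suffices to test the integer stakes with $|c|\le\min\{b,nC\}$.

*Proof of the upper bound in (a).* Guess $c$. Form a VASS with $n$ counters in which a profile $a$ is a cycle of two transitions: subtract $g(a)$, then add $g(a)+r(a)$. Raising $x_0$ preserves success, so a successful $0$-run exists exactly when $g(a^*)$ can be covered from $c$. The unary size $S$ is polynomial in $|A|$ and $C$, and $2^n\le|A|$. By (F1) the test takes nondeterministic polynomial space, and Savitch's theorem applies. ∎

For (b), the difficulty is that the floor $m_k$ moves. A harsher punishment makes new profiles available, and these may permit harsher punishments still. We bound how long this process must be followed.

**Lemma 4.** *Let payoffs and $c$ be integral, and let $\mu$ be a floor whose finite entries are integers.*

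*(i) If $m_k\le\mu$, every $\mu$-run of length $\ell$ ends in $W_{k+\ell}$.*

*(ii) If $c$ is sufficient, some integer $\mu$-run succeeds or undercuts a player.*

*Proof.* Part (i) follows from (1), because $W_0\subseteq W_k$ and $m_{k+j}\le\mu$ for all $j\ge0$. For (ii), suppose no integer $\mu$-run undercuts a player. By induction on $k$, every integer point of $W_k$ ends such a run, and hence $m_k\ge\mu$. An integer point at which $a^*$ is available then ends a successful run. ∎

*Proof of the upper bound in (b).* Consider floors with entries in $\{-L,\dots,0\}\cup\{-\infty\}$. The existence of an integer run that succeeds or undercuts is a reachability question, as follows. Keep a counter $x^i-\mu^i+C$ for each finite $\mu^i$, and let initial transitions choose $x_0$. A profile $a$ subtracts $g(a)+C\mathbf 1$ and then adds $g(a)+C\mathbf 1+r(a)$. To certify success, subtract $g(a^*)+C\mathbf 1$ and drain all counters to zero. To certify that $i$ is undercut, subtract one of $0,\dots,C-1$ from counter $i$ and drain only the others. The target is the zero vector.

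By (F2), if such a run exists, there is one of length at most $\ell(L):=F_{n+j_0}(S_L)$. Here $S_L$ is a fixed increasing polynomial in $|A|$, $C$ and $L$. Define
$$L_0=0,\qquad L_{j+1}=L_j+C\big(\ell(L_j)+1\big),\qquad k^*=\big(n(L_n+1)+1\big)\,\ell(L_n).$$
We claim that if $c$ is sufficient, then $a^*$ is available at a point of $W_{k^*}$.

Start with $k=0$ and $\mu=0$, and maintain $m_k\le\mu$. One of the $n+1$ intervals $(L_j,L_{j+1}]$, $j=0,\dots,n$, contains none of the numbers $-\mu^i$. For that $j$, replace the entries of $\mu$ below $-L_{j+1}$ by $-\infty$. By Lemma 4(ii), the modified floor has a run of length at most $\ell(L_j)$ that succeeds or undercuts. Along this run, each replaced coordinate satisfies
$$x^i\ge-C\ell(L_j)\ge\mu^i+C .$$
It is therefore a $\mu$-run, and it either succeeds or undercuts a player $i$ with $\mu^i\ge-L_j$. By Lemma 4(i) it ends in $W_{k+\ell(L_j)}$.

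If it succeeds, $a^*$ is available at its endpoint. If it undercuts $i$, lower $\mu^i$ by one, increase $k$ by $\ell(L_j)$, and repeat. Each coordinate is lowered at most $L_n+1$ times, which proves the claim.

It is thus enough to compute the integer points in (1) up to $k^*$. This takes time elementary in $k^*$ and the input size. The number $k^*$ arises from $n+1$ nested applications of $\ell$, so it is at most $F_{n+O(1)}$ of the input size. This bound lies in the Ackermann class, and it is primitive recursive for fixed $n$. ∎

## 5 Examples

In both examples defection guarantees a payoff of zero. Hence $\kappa^{\rm pure}=\kappa^{\rm NT}$, and Proposition 2(i) applies. Below this threshold, no pure equilibrium has even one period of full cooperation on its path, for any $\delta$ and $T$.

### 5.1 Repeated prisoner's dilemma

Let mutual defection pay $0$ and mutual cooperation pay $\rho\in(0,1)$. A lone defector receives $1$, and a lone cooperator receives $-\ell<0$. Then
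$$\kappa^{\rm pure}=\begin{cases}\min\{\ell,\ 2(1-\rho)\}&\text{if }\ell<1,\\ 2(1-\rho)&\text{if }\ell\ge1.\end{cases}$$

Indeed, a run succeeds when both coordinates reach $1-\rho$. Before that, it can move only by having one player cooperate alone. This requires that player's coordinate to be at least $\ell$, and it changes the sum of the coordinates by $1-\ell$. Both lower bounds follow. Conversely, the stake $(1-\rho,1-\rho)$ succeeds at once. If $\ell<1$, the two moves
$$(\ell,0)\to(0,1)\to(1,1-\ell)$$
raise each coordinate by $1-\ell$, and they can be repeated until the run succeeds.

The loss $\ell$ plays no role when the players cooperate to the end, yet it can determine the least stake. The example in the introduction is the case $\rho=\frac12$, $\ell=\frac14$, scaled by four. With a deposit of $\frac14$ at date $T-2$, the continuation vector at that date is $(\delta-\frac14,\ \delta^2-\frac\delta4)$. It covers both temptations whenever $\delta\ge0.85$.

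### 5.2 Public goods game

Each of $n$ players may contribute one unit, and each unit pays $\theta=\lambda/n$ to every player, where $1<\lambda<n$. A contributor's temptation is $1-\theta$, so cooperation to the end needs a total stake of $n-\lambda$. Here the runs form a variant of chip-firing (Björner et al., 1991), and
$$\kappa^{\rm pure}=\sum_{j=1}^n\max\{1-j\theta,\,0\}.$$

For the upper bound, give player $i$ the stake $\max\{1-i\theta,0\}$. Let the players contribute alone, in the order $1,\dots,n$ along the run. At player $i$'s turn, that player's coordinate is $c^i+(i-1)\theta\ge1-\theta$, and all coordinates stay non-negative. A full round adds $\lambda-1$ to every coordinate, so enough rounds succeed.

For the lower bound, extend a successful run by $a^*$, and list its contributions in order, breaking ties arbitrarily. Let $k<n$ be the number of positive terms in the sum. If the $j$-th contribution is the $\nu$-th made by player $i$, then
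$$c^i+(j-1)\theta-(\nu-1)\ge1-\theta,$$
that is, $c^i\ge\nu-j\theta$. Apply this to the last of $i$'s contributions among the first $k$. It shows that $c^i$ is at least the sum of $1-j\theta$ over the positions $j\le k$ that $i$ occupies. Summing over the players gives the formula.

When $n/\lambda$ is an integer, the least stake is $(n-\lambda)/(2\lambda)$, a saving by a factor of $2\lambda$. When $\lambda\ge n/2$, a single depositor is enough for the whole group.

## 6 Conclusion

A deposit need not cover the temptation to defect. It need only start a closing sequence of favours whose value covers that temptation. In pure strategies, the least stake that does so is determined by a counter system. Finding it is PSPACE-complete with Nash threats and Ackermann-complete with arbitrary pure punishments. With mixed actions, comparing it with a given sum is undecidable.

These are worst-case results for specially built games, and the examples show that familiar games can be much simpler. The complexity for two players remains open. So does the question of whether $\kappa^{\rm mix}$ can be approximated, since Theorem 3(c) concerns exact comparison. Finally, part (b) uses the requirement that the number of closing periods not depend on the discount factor. Parts (a) and (c) hold without it, because their impossibility arguments cover all $\delta$ and $T$.
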